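# Strong convergence of Cesàro means for 2-generalized hybrid mappings whose defining inequality excludes translations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T:C\to C$ be a 2-generalized hybrid, or more generally an $N$-generalized hybrid, mapping with a fixed point. We ask for which parameters of the defining inequality the Cesàro means of $T$ converge strongly, with no anchor or viscosity term. We prove that they do whenever the translation $t\mapsto t+1$ of the real line violates the inequality. This covers all parameters outside a closed half of one hyperplane. For these parameters, an explicit affine combination of at most $N+1$ consecutive iterates already converges strongly. Conversely, if the translation satisfies the inequality strictly, then strong convergence of the means fails for some mapping in every infinite-dimensional Hilbert space. For $N=1$ we obtain a complete classification. For $N\ge2$ the case of equality, a set of codimension two, is left unclassified; for $N=2$ we show that both behaviours occur in it.

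**Keywords:** 2-generalized hybrid mapping; nonlinear ergodic theorem; Cesàro mean; strong convergence; maximal monotone operator

## 1 Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. For $T:C\to C$, write $F(T)$ for the fixed point set and
$$S_nx=\frac1n\sum_{k=0}^{n-1}T^kx$$
for the Cesàro means. Fix $N\ge1$ and real vectors $a=(a_0,\dots,a_N)$ and $b=(b_0,\dots,b_N)$ with $\sum a_k=\sum b_k=1$. We call $T$ *$(a,b)$-hybrid* if
$$\Lambda(x,y):=\sum_{k=0}^Nb_k\|T^kx-y\|^2-\sum_{k=0}^Na_k\|T^kx-Ty\|^2\ge0\quad\text{for all }x,y\in C.\tag{1.1}$$
These are the $N$-generalized hybrid mappings.

For $a=(1-\alpha,\alpha)$ and $b=(1-\beta,\beta)$ we obtain the $(\alpha,\beta)$-generalized hybrid mappings of Kocourek *et al.* [1]. Nonexpansive, nonspreading and hybrid mappings correspond to $(\alpha,\beta)=(1,0)$, $(2,1)$ and $(\frac32,\frac12)$. For
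$$a=(1-\alpha_1-\alpha_2,\ \alpha_2,\ \alpha_1),\qquad b=(1-\beta_1-\beta_2,\ \beta_2,\ \beta_1)\tag{1.2}$$
we obtain the 2-generalized hybrid mappings of Maruyama *et al.* [2]. Such mappings may be discontinuous.

In 1975, Baillon [3] proved that the Cesàro means of a nonexpansive mapping with a fixed point converge weakly. His theorem was extended in [1], and then as follows.

**Theorem 1.1** [2] *If $T:C\to C$ is 2-generalized hybrid and $F(T)\ne\emptyset$, then for each $x\in C$ the means $S_nx$ converge weakly to a fixed point of $T$.*

Djafari Rouhani [4] obtained ergodic theorems for 2-generalized hybrid sequences. Strong convergence of the means is known under symmetry assumptions on the mapping, such as oddness; see Baillon [5] and Wittmann [6]. It fails for general nonexpansive mappings [7]. Very recently, Bauschke and Tung showed that it fails for firmly nonexpansive mappings [8] and for alternating projections [9].

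To obtain strong convergence, Hojo *et al.* [10] added an anchor and iterated $x_{n+1}=\gamma_nu+(1-\gamma_n)S_nx_n$. Wangkeeree and Boonkong [11] studied the viscosity scheme
$$z_n=J_{\lambda_n}(I-\lambda_nA)T_{r_n}x_n,\qquad x_{n+1}=\alpha_n\gamma g(x_n)+(I-\alpha_nV)S_nz_n\tag{1.3}$$
for finding a point of $F(T)\cap(A+B)^{-1}0\cap F^{-1}0$. Here $A$ is inverse strongly monotone, $J_\lambda$ and $T_r$ are the resolvents of maximal monotone operators $B$ and $F$, $g$ is a contraction, and $V$ is strongly monotone and Lipschitzian.

In [10, 11] the four parameters in (1.2) are arbitrary, and their values affect neither the method nor the conclusion. This raises the following question: *for which parameters do the Cesàro means of every $(a,b)$-hybrid mapping with a fixed point converge strongly by themselves?*

In this paper, we answer the question outside a set of codimension two. Put
$$m=\sum_kk(a_k-b_k),\qquad \sigma=\sum_kk^2b_k-\sum_k(k-1)^2a_k .$$
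For the translation $Tx=x+1$ of $\mathbb R$ we have $\Lambda(x,y)=2(1-m)(x-y)+\sigma$. So the translation fails to be $(a,b)$-hybrid exactly when
$$m\ne1\quad\text{or}\quad\sigma<0.\tag{NT}$$

Theorem 3.1 shows that under (NT) the means converge strongly, and that a moving average of fixed length does so as well. For example, if $T$ is 2-generalized hybrid, $F(T)\neq\emptyset$ and $m=2\alpha_1+\alpha_2-2\beta_1-\beta_2\ne1$, then
$$\frac{(1-\alpha_1-\alpha_2)T^nx+(\beta_1+\beta_2-\alpha_1)T^{n+1}x+\beta_1T^{n+2}x}{1-m}\tag{1.4}$$
converges in norm to a fixed point. No symmetry, compactness or continuity is assumed, and the iterates themselves may diverge.

Theorem 3.2 shows that if $m=1$ and $\sigma>0$, then the means can fail to converge strongly in every infinite-dimensional space. Hence the closure of the set of parameters for which failure can occur is exactly $\{m=1,\ \sigma\ge0\}$. We do not classify its edge $\{m=1,\ \sigma=0\}$ when $N\ge2$. In Section 4, we specialize to $N=1,2$ and, under (NT) with $m>-1$, study (1.3) without the viscosity term.

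## 2 Preliminaries

Throughout, $C$ is nonempty, closed and convex. The letters $K$ and $c$ denote positive constants that depend only on $(a,b)$ and may change from line to line. For $T:C\to C$ and $x\in C$, put
$$\delta(x)=\max_{1\le k\le N}\|T^kx-x\|.$$
For a polynomial $R(z)=\sum R_kz^k$ and a sequence $(x_n)$, put $(Rx)_n=\sum R_kx_{n+k}$. We write $a(z)=\sum a_kz^k$ and $b(z)=\sum b_kz^k$, and denote the unit circle by $\mathbb T$. Standard facts on Fejér monotone sequences, resolvents and demiclosedness can be found in [12].

**Lemma 2.1** [13] *Let $D\subset H$ be nonempty, closed and convex, and suppose that $\|x_{n+1}-w\|\le\|x_n-w\|$ for all $w\in D$ and all $n$. Then the metric projections of $x_n$ onto $D$ converge strongly.*

The next lemma is a quantitative form of the telescoping argument in [1, 2, 11].

**Lemma 2.2** *Let $T:C\to C$ be $(a,b)$-hybrid, and let $x_i=T^ix$ and $y=S_\ell x_n$. Suppose that $x_{n+k}$ and $x_{n+\ell+k}$ lie within distance $\Delta$ of $y$ for $0\le k<N$. Then*
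$$\|Tu-y\|\le\|u-y\|+K\Delta/\sqrt\ell\quad\text{for all }u\in C.\tag{2.1}$$
*In particular, $\delta(y)\le K\Delta/\sqrt\ell$.*

*Proof* Take $y$ as the origin, and let $i$ run over $n\le i<n+\ell$. Put
$$\bar a=\frac1\ell\sum_{i,k}a_kx_{i+k},\qquad\bar b=\frac1\ell\sum_{i,k}b_kx_{i+k}.$$
We have $\sum_ix_i=0$ and $\sum_i(x_{i+k}-x_i)=\sum_{j<k}(x_{n+\ell+j}-x_{n+j})$. Hence $\|\bar a\|,\|\bar b\|\le K\Delta/\ell$. The same telescoping gives
$$\Bigl|\frac1\ell\sum_{i,k}(b_k-a_k)\|x_{i+k}\|^2\Bigr|\le K\Delta^2/\ell.$$
Averaging $\Lambda(x_i,u)\ge0$ over $i$ and completing squares, we get $\|Tu-\bar a\|^2\le\|u-\bar b\|^2+K\Delta^2/\ell$. This proves (2.1). For the last assertion, apply (2.1) to $u=y,Ty,\dots,T^{N-1}y$. □

Taking $\ell=1$ and $n=0$, we obtain for all $u,x\in C$ and $j\ge1$
$$\|Tu-x\|\le\|u-x\|+K\delta(x),\qquad\|T^jx-x\|\le Kj\,\delta(x).\tag{2.2}$$
In particular, if $F(T)\ne\emptyset$, then $T$ is quasi-nonexpansive, so $F(T)$ is closed and convex.

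We attach to (1.1) the Laurent polynomial
$$P(z)=b(z)-z^{-1}a(z)=\sum_{k=-1}^NP_kz^k .$$
It satisfies $\sum P_k=0$, $\sum kP_k=1-m$ and $\sum k^2P_k=\sigma$. Under (NT), its zero at $z=1$ has order $\nu=1$ if $m\neq1$, and order $\nu=2$ if $m=1$. We then define the polynomial
$$Q(z)=\text{const}\cdot\frac{zb(z)-a(z)}{(z-1)^\nu},\quad\text{normalized by }Q(1)=1.\tag{2.3}$$
Its degree is at most $N$.

If $\omega\in\mathbb T\setminus\{1\}$, then $0$ is a convex combination of powers of $\omega$. So $\omega$ is a root of a nonzero polynomial with nonnegative coefficients. Multiplying such polynomials, we fix a polynomial $U$, of degree $D$ say, with nonnegative coefficients and
$$U(1)=1,\qquad |U|\le K|Q|\ \text{ on }\mathbb T .$$

We shall sum the inequalities (1.1) along an orbit with nonnegative weights, and estimate the sum by Parseval's identity. This is the idea of the multiplier method in stability theory [14]. The following lemma provides the weights.

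**Lemma 2.3** *Assume* (NT). *There is a Laurent polynomial $W(z)=\sum W_jz^j$ with nonnegative coefficients and $W(1)>0$ that vanishes at every zero of $Q$ on $\mathbb T$ and satisfies*
$$\operatorname{Re}\bigl(W(z)P(z)\bigr)\ge c|z-1|^2|Q(z)|^2\quad\text{for all }z\in\mathbb T.\tag{2.4}$$

*Proof* By (NT), there is an integer $t$ with $\sum P_k(t+k)^2=2(1-m)t+\sigma<0$. For $z=e^{i\theta}$ we have $\operatorname{Re}(z^tP(z))=\sum P_k\cos((t+k)\theta)$. So there is $\theta_0\in(0,\pi)$ such that
$$\operatorname{Re}(z^tP(z))\ge c\theta^2\quad\text{for }|\theta|\le\theta_0 .$$
Let $\Phi_L(z)=\sum_{|j|<L}(1-|j|/L)z^j$ be the Fejér kernel, let $M=2\max|P_k|$, and put
$$W(z)=P(1/z)+Mz^tU(z)U(1/z)\Phi_L(z).$$
Suppose that $L\ge2(N+|t|+D)$. For $-N\le j\le1$, the coefficient of $z^j$ in the second term is then at least $M/2$. Hence all $W_j$ are nonnegative. Also $W(1)=ML$, and both terms vanish at the zeros of $Q$ on $\mathbb T$.

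On $\mathbb T$ we have $\Phi_L\ge0$ and
$$\operatorname{Re}(WP)=|P|^2+M|U|^2\Phi_L\operatorname{Re}(z^tP).$$
For $|\theta|\le\theta_0$ the last term is nonnegative. For $\theta_0\le|\theta|\le\pi$ we have $|U|\le K|P|$ and $\Phi_L\le K/L$, with $K$ independent of $L$. So we can fix $L$ such that $\operatorname{Re}(WP)\ge|P|^2/2$ on all of $\mathbb T$. This proves (2.4) outside any fixed neighborhood of $1$. Near $1$, the last term is at least $c\theta^2$, because $U(1)^2\Phi_L(1)=L$. □

**Lemma 2.4** *Assume* (NT). *Let $T:C\to C$ be $(a,b)$-hybrid, and let $x_n=T^nx$ and $d_n=x_{n+1}-x_n$.*

(i) *If $(x_n)$ is bounded, then $\sum_{n\ge0}\bigl(\|(Qd)_n\|^2+\|(Ud)_n\|^2\bigr)<\infty$.*

(ii) *If $m>-1$, then*
$$\sum_{n\ge0}\|(Ud)_n\|^2\le K\delta(x)^2\qquad\text{and}\qquad\sum_{k<n}\|d_k\|^2\le Kn\,\delta(x)^2\ \text{ for all }n\ge1.$$

*Proof* For an arbitrary two-sided sequence $(x_n)$ in a Hilbert space, define
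$$\Lambda_{i,j}=\sum_kb_k\|x_{i+k}-x_j\|^2-\sum_ka_k\|x_{i+k}-x_{j+1}\|^2,\qquad E_n=\sum_jW_j\Lambda_{n+j,n}.$$
The quantity $E_n$ is a linear combination of squared distances. Hence there are an integer $J$ and a real symmetric matrix $(q_{kl})$, independent of the sequence, such that
$$E_n=\sum_{|k|,|l|\le J}q_{kl}\langle d_{n+k},d_{n+l}\rangle .$$
We may assume that $W_j=0$ for $|j|>J$. Put $q(z)=\sum q_{kl}z^k\bar z^l$, which is a smooth real function on $\mathbb C\setminus\{0\}$.

To compute $q$, evaluate $E_0$ on the sequence $x_n=z^n$ in $\mathbb C=\mathbb R^2$. With $\rho=|z|$, this gives
$$\begin{aligned}|z-1|^2q(z)={}&W(\rho^2)\bigl(b(\rho^2)-a(\rho^2)\bigr)+W(1)(1-\rho^2)\\&-2\operatorname{Re}\bigl[W(z)\bigl(b(z)-\bar z\,a(z)\bigr)\bigr].\end{aligned}\tag{2.5}$$
On $\mathbb T$ the right side equals $-2\operatorname{Re}(WP)$, so $q\le-c|Q|^2$ there by (2.4). Choose $c_0>0$ so small that
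$$\varphi=q+c_0\bigl(|Q|^2+|U|^2\bigr)$$
still satisfies $\varphi\le-c|Q|^2$ on $\mathbb T$.

Let $\omega\in\mathbb T$ be a zero of $Q$. Both factors inside the last bracket of (2.5) vanish at $\omega$, and so do $Q$ and $U$. Therefore the radial derivative of $\varphi$ at $\omega$ is
$$\partial_\rho\varphi(\omega)=-\frac{2(m+1)W(1)}{|\omega-1|^2}.$$
If $m>-1$, this is negative, while $\varphi<0$ at all other points of $\mathbb T$. By smoothness and compactness, there are $\rho_0>1$ and $\kappa\in\mathbb R$ such that
$$\varphi(z)\le\kappa(|z|-1)\quad\text{for }1\le|z|\le\rho_0,\qquad\text{with }\kappa<0\text{ if }m>-1.\tag{2.6}$$

Now take the given orbit and extend it by $x_n=x$ for $n<0$. Then $E_n\ge0$ for $n\ge J$ by (1.1), and $E_n=0$ for $n<-J$. For the remaining $n$, we have $|E_n|\le K\delta(x)^2$ by (2.2).

Also by (2.2), the series $\hat d(z)=\sum_{n\ge0}d_nz^{-n}$ converges for $|z|>1$ in the complexification of $H$. For $1<\rho\le\rho_0$, Parseval's identity gives
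$$-K\delta(x)^2\le\sum_{n\in\mathbb Z}\rho^{-2n}E_n=\frac1{2\pi}\int_0^{2\pi}q(\rho e^{i\theta})\|\hat d(\rho e^{i\theta})\|^2\,d\theta .$$
Using (2.6) and Parseval's identity again, we obtain
$$c_0\sum_{n\ge0}\rho^{-2n}\bigl(\|(Qd)_n\|^2+\|(Ud)_n\|^2\bigr)\le K\delta(x)^2+\kappa(\rho-1)\sum_{n\ge0}\rho^{-2n}\|d_n\|^2 .$$
If $(x_n)$ is bounded, the right side stays bounded as $\rho\downarrow1$, which proves (i). If $m>-1$, then $\kappa<0$. Letting $\rho\downarrow1$ gives the first estimate in (ii), and taking $\rho=1+(\rho_0-1)/n$ gives the second. □

**Lemma 2.5** *Assume* (NT) *and $m>-1$. If $T:C\to C$ is $(a,b)$-hybrid, then $F(T)\ne\emptyset$ and*
$$\operatorname{dist}(x,F(T))\le K\delta(x)\quad\text{for all }x\in C.$$

*Proof* Put $x_n=T^nx$, $v_n=(Ux)_n$ and $\xi_n=\sum_{k=0}^{N+D}\|d_{n+k}\|$. Since $v_n$ is a convex combination of $x_n,\dots,x_{n+D}$, we have $\|x_{n+k}-v_n\|\le\xi_n$ for $0\le k\le N$. Lemma 2.4(ii) and the Cauchy-Schwarz inequality give, for all $n\ge1$,
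$$\sum_{k<n}\xi_k\le Kn\,\delta(x),\qquad\sum_{k<n}\|v_{k+1}-v_k\|\le K\sqrt n\,\delta(x).$$
For $\ell\ge1$, define
$$Z_n=\xi_n+\xi_{n+\ell}+\frac1\ell\sum_{k=n}^{n+\ell-1}\xi_k+\sum_{k=n}^{n+\ell-1}\|v_{k+1}-v_k\| .$$
By the preceding estimates, the average of $Z_n$ over $0\le n<\ell^2$ is at most $K\delta(x)$, with $K$ independent of $\ell$. Choose $n<\ell^2$ with $Z_n\le K\delta(x)$, and put $y=S_\ell x_n\in C$.

The points $y$, $x_{n+k}$ and $x_{n+\ell+k}$, for $0\le k<N$, all lie within distance $Z_n$ of $v_n$. Lemma 2.2 therefore gives $\delta(y)\le K\delta(x)/\sqrt\ell$. Also $\|y-x\|\le K\ell^2\delta(x)$ by (2.2). Fix a sufficiently large $\ell$, depending only on $(a,b)$. We have shown that each $x\in C$ admits $y\in C$ with
$$\delta(y)\le\delta(x)/2,\qquad\|y-x\|\le K\delta(x).$$

Repeating this step, we obtain a sequence $y_j\to w\in C$ with $\delta(y_j)\to0$ and $\|w-x\|\le K\delta(x)$. By (2.2), $\|Tw-y_j\|\le\|w-y_j\|+K\delta(y_j)\to0$. Hence $Tw=w$. □

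For the converse theorem, we need a supply of $(a,b)$-hybrid mappings. Define
$$h(t)=\begin{cases}0,&t\le0,\\ t^2/2,&0\le t\le1,\\ t-\frac12,&t\ge1.\end{cases}$$
Then $0\le h'\le1$ and $h'$ is 1-Lipschitzian.

**Lemma 2.6** *Assume that $m=1$ and $\sigma>0$. There is $\varepsilon\in(0,1]$, depending only on $(a,b)$, with the following property. If $\|u_n\|\le1$, $\varepsilon_n\ge0$, $\sum\varepsilon_n\le\varepsilon$ and*
$$G(x)=\sum_n\varepsilon_nh(\langle x,u_n\rangle)u_n,$$
*then $T=I-G$ is a firmly nonexpansive $(a,b)$-hybrid self-mapping of the closed unit ball, and $T0=0$.*

*Proof* Write $\psi=\langle x-y,G(x)-G(y)\rangle$. Since $0\le h'\le1$, the Cauchy-Schwarz inequality gives
$$\|G(x)-G(y)\|^2\le\varepsilon\psi\quad\text{for all }x,y\in H.\tag{2.7}$$
Thus $G$ is monotone and $\varepsilon$-Lipschitzian, and $T$ is firmly nonexpansive. As $T0=0$, the unit ball is invariant. Since $h'$ is 1-Lipschitzian, for $|t|\ge1$ we also have
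$$\|G(x+tw)-G(x)-t(G(x+w)-G(x))\|\le\varepsilon t^2\|w\|^2.\tag{2.8}$$

Fix $x,y$ in the unit ball, and put $\gamma=\|G(x)\|$ and $E=\psi+\gamma^2$. For $j\le N$, let $w=T^jx-x$ and $\zeta=G(T^jx)-G(x)$. Then $\|w\|\le N\gamma$ and $\|\zeta\|\le N\varepsilon\gamma$. Take $t=\pm\varepsilon^{-1/2}$. Monotonicity, (2.7), (2.8) and $\|x-y\|\le2$ yield
$$0\le\langle x+tw-y,\ G(x+tw)-G(y)\rangle\le t\langle x-y,\zeta\rangle+KE .$$
Using both signs of $t$, we get $|\langle x-y,\zeta\rangle|\le K\sqrt\varepsilon E$. Summing over $j<k$, we obtain for $k\le N$
$$T^kx=x-kG(x)-s_k,\qquad\|s_k\|\le K\varepsilon\gamma,\qquad|\langle x-y,s_k\rangle|\le K\sqrt\varepsilon E .$$
Together with (2.7), this gives
$$\begin{aligned}\|T^kx-y\|^2&=\|x-y-kG(x)\|^2+O(\sqrt\varepsilon E),\\ \|T^kx-Ty\|^2&=\|x-y-(k-1)G(x)\|^2-2\psi+O(\sqrt\varepsilon E),\end{aligned}$$
with constants depending only on $N$. Since $m=1$, it follows that
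$$\Lambda(x,y)\ge\sigma\gamma^2+2\psi-K\sqrt\varepsilon\,(\gamma^2+\psi).$$
This is nonnegative when $\varepsilon$ is small. □

## 3 Main results

We can now prove the strong ergodic theorem and its converse.

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $(a,b)$ satisfies* (NT), *and let $Q$ be given by* (2.3). *Let $T:C\to C$ be $(a,b)$-hybrid with $F(T)\ne\emptyset$; this last assumption holds automatically if $m>-1$. Let $\Pi$ be the metric projection onto $F(T)$, let $x\in C$, and put $p=\lim_n\Pi T^nx$. Then:*

(i) *$\displaystyle\sum_kQ_kT^{n+k}x$ converges strongly to $p$;*

(ii) *$\displaystyle\lim_{n\to\infty}\sup_{j\ge0}\|S_nT^jx-p\|=0$. In particular, $S_nx$ converges strongly to $p$.*

*Proof* The assertion about $m>-1$ is part of Lemma 2.5. Put $x_n=T^nx$. This sequence is bounded, and $p$ exists by Lemma 2.1. We take $p$ as the origin. In this proof, constants may depend on the orbit.

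Put $v_n=(Ux)_n\in C$. By Lemma 2.4(i),
$$\sum_n\|v_{n+1}-v_n\|^2<\infty,\qquad(Qx)_{n+1}-(Qx)_n\to0.\tag{3.1}$$
For a fixed polynomial $R$ with $R(1)=1$, telescoping gives
$$\frac1\ell\sum_{k<\ell}(Rx)_{n+k}=S_\ell x_n+O(1/\ell)\quad\text{uniformly in }n.\tag{3.2}$$
Hence, for $R=U$ and for $R=Q$,
$$\limsup_{n\to\infty}\|(Rx)_n-S_\ell x_n\|=O(1/\ell).\tag{3.3}$$
As $\ell$ is arbitrary, $(Qx)_n-v_n\to0$. So (i) follows once we know that $v_n\to0$ strongly, and (ii) then follows from (3.2) with $R=U$.

(a) We first show that $v_n\rightharpoonup0$. Combine (3.3) with Lemma 2.2, and let $\ell\to\infty$. We obtain numbers $\varepsilon_n\to0$ such that
$$\|Tu-v_n\|\le\|u-v_n\|+\varepsilon_n\quad\text{for all }u\in C.\tag{3.4}$$
For $w\in F(T)$ we have $\langle x_n-\Pi x_n,w-\Pi x_n\rangle\le0$, and $\Pi x_n\to0$. Since $v_n$ is a convex combination of $x_n,\dots,x_{n+D}$, there are numbers $\varepsilon_n'\to0$ such that
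$$\langle v_n,w\rangle\le\varepsilon_n'(1+\|w\|)\quad\text{for all }w\in F(T).\tag{3.5}$$
Let $u\in C$ be a weak cluster point of $(v_n)$. We have
$$\|Tu-v_n\|^2-\|u-v_n\|^2=\|Tu-u\|^2+2\langle Tu-u,u-v_n\rangle,$$
so (3.4) implies $Tu=u$. Then (3.5) with $w=u$ implies $u=0$.

(b) Suppose that $m>-1$. By (3.4), $\delta(v_n)\le N\varepsilon_n$. Lemma 2.5 gives $\|v_n-\Pi v_n\|\to0$. By (3.5),
$$\|v_n\|^2=\langle v_n,v_n-\Pi v_n\rangle+\langle v_n,\Pi v_n\rangle\le o(1).$$

(c) Suppose that $m\le-1$. The idea is that $\langle v_i,v_j\rangle$ is nearly nondecreasing as $(i,j)$ moves in the direction $(m,1)$. This direction leads from the diagonal to pairs with $i$ fixed and $j$ large, where (a) applies.

Below, $(\eta_n)$ denotes a nonnegative summable sequence that may change from line to line. Since $\|x_n\|^2$ is nonincreasing, expanding $\Lambda(x_i,x_j)\ge0$ gives
$$\sum_ka_k\langle x_{i+k},x_{j+1}\rangle-\sum_kb_k\langle x_{i+k},x_j\rangle\ge-\eta_i-\eta_j .$$
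Replace $(i,j)$ by $(i+s,j+t)$ and average with the nonnegative weights $U_sU_t$. The same inequality then holds with $v$ in place of $x$.

Write $a(z)-b(z)=m(z-1)Y(z)$, so that $Y(1)=1$, and put $\tilde v_n=(Yv)_n$. The inequality for $v$ becomes
$$\Bigl\langle\sum_ka_kv_{i+k},\,v_{j+1}-v_j\Bigr\rangle+m\langle\tilde v_{i+1}-\tilde v_i,\,v_j\rangle\ge-\eta_i-\eta_j.\tag{3.6}$$
By (3.1), the norms of $\tilde v_i-v_i$, of $\tilde v_{i+1}-\tilde v_i$ and of $\sum_ka_kv_{i+k}-\tilde v_i$ are square summable.

Extend $v$ and $\tilde v$ to $[0,\infty)$ by linear interpolation, and put $\Gamma(s,t)=\langle\tilde v(s),v(t)\rangle$. On the square $(i,i+1)\times(j,j+1)$,
$$(m\partial_s+\partial_t)\Gamma=m\langle\tilde v_{i+1}-\tilde v_i,v(t)\rangle+\langle\tilde v(s),v_{j+1}-v_j\rangle .$$
This differs from the left side of (3.6) by at most $\theta_i\theta_j$, for some square summable sequence $(\theta_n)$. Therefore
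$$(m\partial_s+\partial_t)\Gamma\ge-\eta_i-\eta_j\quad\text{on that square}.$$

For $i<n$, integrate along the segment from $(n,n)$ to $(i,t_n)$, where $t_n=n+(n-i)/|m|$. Since $|m|\ge1$, we get
$$\langle\tilde v_n,v_n\rangle\le\langle\tilde v_i,v(t_n)\rangle+2\sum_{k\ge i}\eta_k .$$
Fix $i$ and let $n\to\infty$. The first term on the right tends to $0$ by (a), and the left side is $\|v_n\|^2+o(1)$. Hence $\limsup_n\|v_n\|^2\le2\sum_{k\ge i}\eta_k$. Letting $i\to\infty$ completes the proof. □

The construction for the converse uses the unit vectors with Gaussian inner products of Bauschke and Tung [8]. Moving an orbit along a curve by successive half-space constraints is an idea from Hundal's example [15]. Separating the time scales of the successive stages goes back to Baillon [16]. Lemma 2.6 lets us carry this out within any prescribed class with $m=1$ and $\sigma>0$.

**Theorem 3.2** *Suppose that $m=1$ and $\sigma>0$. Let $C$ be the closed unit ball of an infinite-dimensional real Hilbert space. Then there are a firmly nonexpansive $(a,b)$-hybrid mapping $T:C\to C$ with $T0=0$ and a point $x\in C$ such that $S_nx$ does not converge strongly.*

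*Proof* Put $t_n=\sum_{k=1}^n1/k$. By [8, Section 3 and Proposition 5.1], there are unit vectors $p_1,p_2,\dots$ such that
$$\langle p_j,p_k\rangle=e^{-(t_j-t_k)^2},\qquad p_n\rightharpoonup0 .$$
Define
$$\gamma_n=\langle p_n,p_{n+1}\rangle=e^{-1/(n+1)^2},\qquad u_n=\gamma_np_n-p_{n+1},\qquad\mu_n=\tfrac12\prod_{k<n}\gamma_k .$$
Then $\|u_n\|\le1$ and $\mu_n\downarrow\mu>0$. Also $\langle u_k,p_n\rangle\le0$ for $k\le n$. Indeed, this inner product is $0$ for $k=n$, and $0<\langle p_k,p_n\rangle\le\langle p_{k+1},p_n\rangle$ for $k<n$.

Let $\varepsilon$ be as in Lemma 2.6. We shall choose numbers $0<\varepsilon_n\le2^{-n}\varepsilon$. Put $\Theta_0=I$ and
$$\Theta_ny=y-\sum_{k\le n}\varepsilon_kh(\langle y,u_k\rangle)u_k .$$
For $n\ge1$, these mappings have three properties.

1. We have $\langle\Theta_ny,p_n\rangle\ge\langle y,p_n\rangle$ for every $y$.
2. The orbit $\Theta_n^jp_1$ converges strongly to a fixed point $w_n$ of $\Theta_n$. This holds because $\Theta_n$ is firmly nonexpansive, fixes $0$, and preserves the finite-dimensional span of $p_1,\dots,p_{n+1}$.
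3. We have $\langle w_n,u_n\rangle\le0$. Indeed, $0=\langle w_n-\Theta_nw_n,w_n\rangle$ is the sum of the nonnegative terms $\varepsilon_kh(\langle w_n,u_k\rangle)\langle w_n,u_k\rangle$.

We choose $\varepsilon_n$ and integers $1=j_0<j_1<\cdots$ inductively, so that $\varepsilon_n\le2^{-n}/j_{n-1}$ and
$$\langle w_n,p_{n+1}\rangle>\mu_{n+1},\qquad\Bigl\langle\frac1{j_n}\sum_{j<j_n}\Theta_n^jp_1,\ p_{n+1}\Bigr\rangle>\mu_{n+1}.\tag{3.7}$$
For $n=0$, with $w_0=p_1$, both inequalities read $1>\frac12$.

Assume (3.7) for $n-1$. Then $\langle\Theta_{n-1}^jp_1,p_n\rangle>\mu_n$ for some $j$. Nonexpansiveness gives $\|\Theta_n^jp_1-\Theta_{n-1}^jp_1\|\le j\varepsilon_n$. So $\langle\Theta_n^jp_1,p_n\rangle>\mu_n$ for all sufficiently small $\varepsilon_n>0$. Fix such an $\varepsilon_n$ within the required bounds. Properties 1 and 2 give $\langle w_n,p_n\rangle>\mu_n$, and property 3 gives
$$\langle w_n,p_{n+1}\rangle\ge\gamma_n\langle w_n,p_n\rangle>\mu_{n+1}.$$
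The second inequality in (3.7) then holds for every sufficiently large $j_n$.

Let $T$ be the mapping of Lemma 2.6 for these $\varepsilon_n$ and $u_n$. For $j\le j_n$,
$$\|T^jp_1-\Theta_n^jp_1\|\le j_n\sum_{k>n}\varepsilon_k\le2^{-n}.$$
Therefore $\langle S_{j_n}p_1,p_{n+1}\rangle\ge\mu-2^{-n}$. If $S_np_1$ converged strongly, the left side would tend to $0$, since $p_n\rightharpoonup0$. This contradicts $\mu>0$. □

**Remark 3.3** Averaging cannot be omitted in Theorem 3.1. For the rotation $Tx=\omega x$ of $\mathbb C$, we have $\Lambda(x,y)=-2\operatorname{Re}(x\bar yP(\omega))$. So every zero of $Q$ on $\mathbb T$ yields an $(a,b)$-hybrid mapping with divergent iterates.

**Remark 3.4** For $N=2$, both behaviours occur when $m=1$ and $\sigma=0$. The parameters $(\alpha_1,\alpha_2,\beta_1,\beta_2)=(0,1,0,0)$ give the nonexpansive mappings, for which strong convergence fails.

Consider instead $(2,-1,0,2)$. For an orbit $(x_n)$, put $D_{i,j}=\|x_i-x_j\|^2-\|x_{i+1}-x_{j+1}\|^2$. Then (1.1) gives $D_{i,j}\le2D_{i+1,j}$. Since $D_{j,j}=0$, we get $D_{i,j}\ge0$ for $i>j$ and $D_{i,j}\le0$ for $i<j$. By symmetry, $D_{i,j}=0$ for all $i,j$. Thus $x_n\mapsto x_{n+1}$ extends to an affine isometry of the closed affine hull of the orbit into itself. If the orbit is bounded, this isometry has a fixed point, and von Neumann's mean ergodic theorem shows that the means converge strongly.

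**Remark 3.5** The assumption $F(T)\ne\emptyset$ cannot be dropped from Theorem 3.1 in general. Let $C=\{x\in\ell^2:\sup_k|x_k|\le1\}$. Let $T$ replace the first coordinate of modulus at most $\frac14$ by $1$, and change the sign of all other coordinates. Clearly $T$ has no fixed point. We claim that $T$ is 2-generalized hybrid with parameters $(-\frac{23}4,\frac12,\frac{25}4,\frac12)$, for which $m=-24$.

The vector $u(x)=x+Tx$ has a single nonzero coordinate, which lies in $[\frac34,\frac54]$. Also $\frac{15}{16}\le\|Tx\|^2-\|x\|^2\le1$. Expanding (1.1), we find
$$\begin{aligned}\Lambda(x,y)={}&\|y\|^2-\|Ty\|^2+\tfrac12\langle u(x)+u(Tx),Ty-y\rangle\\&+12\bigl(\|T^2x\|^2-\|x\|^2-\langle u(Tx)-u(x),u(y)\rangle\bigr)\\ \ge{}&-1-\tfrac52+12\bigl(\tfrac{30}{16}-\tfrac{25}{16}\bigr)>0 .\end{aligned}$$

## 4 Applications

We first state the results in the usual parameters.

**Theorem 4.1** *Let $\alpha,\beta\in\mathbb R$. The following are equivalent.*

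(i) *In every real Hilbert space, the Cesàro means of every $(\alpha,\beta)$-generalized hybrid self-mapping of a closed convex set with a fixed point converge strongly.*

(ii) *$\alpha\ne\beta+1$ or $\beta<0$.*

*Proof* Here $m=\alpha-\beta$, and $\sigma=2\beta$ when $m=1$. So (ii) is (NT), and Theorem 3.1 gives (i). If $\alpha=\beta+1$ and $\beta>0$, apply Theorem 3.2. The only remaining pair is $(1,0)$, and the mappings in Theorem 3.2 are nonexpansive. □

Thus the nonexpansive, nonspreading and hybrid classes all lie on the single half-line where strong convergence fails.

**Theorem 4.2** *Let $\alpha_1,\alpha_2,\beta_1,\beta_2\in\mathbb R$, and put $m=2\alpha_1+\alpha_2-2\beta_1-\beta_2$. Let $T:C\to C$ be 2-generalized hybrid with these parameters, with $F(T)\neq\emptyset$, and let $x\in C$.*

(i) *If $m\ne1$, then $S_nx$ and the sequence* (1.4) *converge strongly to the same fixed point.*

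(ii) *If $m=1$ and $\alpha_1+\alpha_2+\beta_1<1$, then the same holds with* (1.4) *replaced by*
$$\frac{(1-\alpha_1-\alpha_2)T^nx-\beta_1T^{n+1}x}{1-\alpha_1-\alpha_2-\beta_1}.$$

(iii) *If $m=1$, $\alpha_1+\alpha_2+\beta_1>1$ and $\dim H=\infty$, then $S_nx$ fails to converge strongly for some such $C$, $T$ and $x$.*

*Proof* By (1.2),
$$zb(z)-a(z)=(z-1)\bigl[(1-\alpha_1-\alpha_2)+(\beta_1+\beta_2-\alpha_1)z+\beta_1z^2\bigr].$$
The bracket equals $1-m$ at $z=1$. If $m=1$, it factors as $(1-z)(1-\alpha_1-\alpha_2-\beta_1z)$, and $\sigma=2(\alpha_1+\alpha_2+\beta_1-1)$. Apply Theorems 3.1 and 3.2. □

Next, we remove the anchor from the scheme of [10].

**Theorem 4.3** *Assume* (NT) *and $m>-1$. There is $K_0$, depending only on $(a,b)$, such that every $(a,b)$-hybrid mapping $T:C\to C$ satisfies*
$$\operatorname{dist}(S_nx,F(T))\le\frac{K_0}{\sqrt n}\operatorname{dist}(x,F(T))\quad\text{for all }x\in C,\ n\ge1.\tag{4.1}$$
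*Consequently, if $x_1\in C$ and $\ell_n\ge4K_0^2$ for all large $n$, then $x_{n+1}=S_{\ell_n}x_n$ converges strongly to a fixed point at a geometric rate.*

*Proof* By Lemma 2.5, $F(T)\ne\emptyset$. The orbit of $x$ and its means lie in the ball with center $\Pi x$ and radius $\operatorname{dist}(x,F(T))$. So Lemma 2.2 applies with $\Delta=2\operatorname{dist}(x,F(T))$, and Lemma 2.5 gives (4.1). For the iteration, $\operatorname{dist}(x_n,F(T))$ is eventually halved at each step, and $\|x_{n+1}-x_n\|\le2\operatorname{dist}(x_n,F(T))$. □

Finally, we consider (1.3) with $\alpha_n=0$.

**Theorem 4.4** *Assume* (NT) *and $m>-1$, and let $T:C\to C$ be $(a,b)$-hybrid. Let $A:C\to H$ be $\alpha$-inverse strongly monotone. Let $B$ and $F$ be maximal monotone operators with domains in $C$ and resolvents $J_\lambda$ and $T_r$. Suppose that*
$$\Omega=F(T)\cap(A+B)^{-1}0\cap F^{-1}0\ne\emptyset,\qquad0<\lambda\le\lambda_n\le\bar\lambda<2\alpha,\qquad\inf_nr_n>0 .$$
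*For $x_1\in H$, define*
$$u_n=T_{r_n}x_n,\qquad z_n=J_{\lambda_n}(I-\lambda_nA)u_n,\qquad x_{n+1}=S_nz_n .$$
*Then*
$$\operatorname{dist}(x_{n+1},F(T))\le K_0n^{-1/2}\operatorname{dist}(x_1,\Omega),$$
*and $(x_n)$ converges weakly to a point of $\Omega$. The convergence is strong if bounded subsets of $F(T)$ are relatively compact.*

*Proof* Let $w\in\Omega$. Since $T$ is quasi-nonexpansive and the resolvents are firmly nonexpansive,
$$\begin{aligned}\|x_{n+1}-w\|^2\le\|z_n-w\|^2\le{}&\|x_n-w\|^2-\|x_n-u_n\|^2-\lambda_n(2\alpha-\lambda_n)\|Au_n-Aw\|^2\\&-\|u_n-z_n-\lambda_n(Au_n-Aw)\|^2 .\end{aligned}$$
So $(x_n)$ is Fejér monotone with respect to $\Omega$, and both $x_n-u_n$ and $u_n-z_n$ tend to $0$. Moreover, $\operatorname{dist}(z_n,F(T))\le\operatorname{dist}(x_1,\Omega)$, so (4.1) gives the stated estimate. In particular, every weak cluster point of $(x_n)$ lies in $F(T)$.

Since $(x_n-u_n)/r_n\in Fu_n$ tends to $0$, every weak cluster point lies in $F^{-1}0$. Next, put $y_n=(u_n-z_n)/\lambda_n-Au_n\in Bz_n$. Then $z_n=J_\lambda(z_n+\lambda y_n)$, and hence
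$$\|z_n-J_\lambda(I-\lambda A)z_n\|\le\lambda\|y_n+Az_n\|\to0 .$$
The demiclosedness principle for the nonexpansive mapping $J_\lambda(I-\lambda A)$ shows that every weak cluster point lies in $(A+B)^{-1}0$. Fejér monotonicity now gives weak convergence to a point of $\Omega$.

Under the compactness assumption, $(\Pi x_n)$ has a strongly convergent subsequence, and therefore so does $(x_n)$. Its limit belongs to $\Omega$, so Fejér monotonicity gives strong convergence of the whole sequence. □
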